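\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Cost of Eigenvalue Shrinkage in Low Rank and Sparse Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A regularized estimate of a stable vector autoregression (VAR) can be unstable. A proposed remedy is to shrink its eigenvalues and keep its eigenvectors. We determine the worst-case cost of this step. For $p$ series and any sample size $N\ge p$, we construct a persistent, contractive Gaussian VAR with rank $O(\log p)$ and sparsity $O(p)$. With high probability, the nuclear norm plus lasso estimate, tuned at the noise level, has Frobenius error $O(p\sqrt{\log p}/N)$ and one unstable eigenvalue, of size $1+O(p/N)$. Yet \textit{every} stable matrix with its eigenvectors has error at least of order $p^{3/2-\varepsilon}/N$, where $\varepsilon>0$ is fixed and arbitrarily small. Hence a consistent estimate can become divergent even if an oracle picks the new eigenvalues. For contractive models we prove a matching upper bound: the best such repair multiplies the error by at most $1+\sqrt p$, and by at most an exponential in the squared ratio of the error to the stability margin. Finally, if only the unstable eigenvalues are moved, the mean squared error is infinite in every nondegenerate stable Gaussian VAR(1) with $N\ge p\ge4$, for fixed positive penalties with the nuclear one more than twice the lasso one.
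\end{abstract}

\section{Introduction}

Large VAR models are used for forecasting and impulse response analysis in macroeconomics, finance and system identification. In the single-lag case, a $p$-dimensional series evolves as
\begin{equation}\label{eq:var}
X^t=(B^*)'X^{t-1}+\epsilon^t,\qquad \epsilon^t\stackrel{i.i.d.}{\sim}N(0,\Sigma_\epsilon).
\end{equation}
Both tasks call for a stable fitted model, that is, one with all eigenvalues inside the unit circle.

Basu, Li and Michailidis \cite{BLM} estimate a low rank plus sparse matrix $B^*$ by penalized least squares and bound the Frobenius error. Their estimate need not be stable. For a spectral radius slightly above one, they recommend reducing the moduli of the eigenvalues without changing the eigenvectors \cite[Section 2.1]{BLM}, by analogy with the repair of indefinite covariance estimates \cite{Higham}. More recently, \cite{GHR} reported good empirical performance for the same operation, under the name spectral clipping. For covariance matrices the operation is a convex projection, so it preserves error bounds. We ask how much of the accuracy of a VAR estimate it preserves.

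It is classical that functions of non-normal matrices can be badly behaved \cite{TE}. That does not settle the question, for two reasons. First, the matrix is not chosen by an adversary: it is a noisy estimate, and random perturbations tend to improve the conditioning of eigenvectors. Second, ill conditioning alone gives no lower bound once all eigenvalues may move. For instance, rescaling the whole matrix is insensitive to it. Other ways to enforce stability include truncating singular values \cite{AM}, imposing a Lyapunov inequality \cite{LB}, and the information projection of \cite{JSK}, which comes with statistical guarantees. All of these change the eigenvectors. We know of no earlier lower bound for the class of procedures that keep them.

We prove such a bound for the estimator of \cite{BLM}, computed from data generated by an explicit contractive model (Proposition \ref{p:lower}). Every eigenvector-preserving repair multiplies its error by nearly $\sqrt p$, although another simple repair costs nothing. Proposition \ref{p:upper} shows that, for contractive models, both the size of this loss and the error level at which it appears are essentially sharp. Proposition \ref{p:risk} treats plain clipping and requires no special model.

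\medskip
\textit{\textbf{Notation:}} We write $\|\cdot\|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. The spectral radius is $\rho(\cdot)$, the transpose is $B'$ and the conjugate transpose is $B^\dagger$. The vector $\one_V$ is the indicator of a set $V$, and $e_i$ is a coordinate vector. Logarithms are natural, and $c,C$ are positive constants that may change from line to line.

\section{Model Formulation and Stabilization Procedures}

Let $X^0,\dots,X^N$ be a stationary sample from \eqref{eq:var}, with $B^*=L^*+S^*$, where $L^*$ has low rank and $S^*$ is sparse. Stacking the observations in rows gives $\Y=\X B^*+E$. The estimator of \cite{BLM} is $\hat B=\hat L+\hat S$, where $(\hat L,\hat S)$ solves
\begin{equation}\label{eq:est}
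\min_{L,S:\ \|L\|_{\max}\le\alpha/p}\ \tfrac12\|\Y-\X(L+S)\|_F^2+\lambda_N\|L\|_*+\mu_N\|S\|_1 .
\end{equation}
The choice $\alpha=0$ gives the lasso estimator of \cite{BM}. We call the model \textit{contractive with margin $\gamma$} if $\|B^*\|_2\le1-\gamma$.

\textit{Repairs.} A matrix $\tilde B\in\mathbb C^{p\times p}$ is a \textit{repair} of $\hat B$ if every eigenvector of $\hat B$ is an eigenvector of $\tilde B$, with an eigenvalue of modulus at most one. If $\hat B$ has distinct eigenvalues and eigenvector matrix $V$, the repairs are the matrices $V\operatorname{diag}(z_1,\dots,z_p)V^{-1}$ with $|z_i|\le1$. The new eigenvalues may depend on the data and on $B^*$.

A repair is a \textit{clipping} if it agrees with $\hat B$ on the spectral subspace of the eigenvalues of modulus below one.

\section{Theoretical Properties}

Our main result is the following lower bound.

\begin{prop}\label{p:lower}
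Fix $\varepsilon\in(0,1/4]$ and $\kappa\ge20$. There are constants $K,C$, depending only on $\varepsilon$ and $\kappa$, such that the following holds for large $p$. Let $N\ge p$, let $r$ be an integer with $15\log p\le r\le p^{0.1}$, and put $\gamma=p/(KN)$. There is a model \eqref{eq:var} with
\[
\Sigma_\epsilon=I,\qquad \|B^*\|_2\le1-\gamma,\qquad \operatorname{rank}(L^*)=r,
\]
and at most $3p$ nonzero entries in $S^*$, which has the following property. With probability tending to one as $p\to\infty$, uniformly in $N$ and $r$, for all $\alpha\in[0,\infty]$ and all tuning parameters with
\begin{equation}\label{eq:tune}
\lambda_N\ge4\|\X'E\|_2,\qquad 4\|\X'E\|_{\max}\le\mu_N\le\kappa\sqrt{N\log p/\gamma},
\end{equation}
the solution of \eqref{eq:est} is unique and satisfies:
\begin{enumerate}
\item[(a)] $\|\hat B-B^*\|_F\le C\gamma\sqrt r$. Exactly one eigenvalue of $\hat B$ has modulus at least one, and it equals $1+(1+o(1))\gamma$.
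\item[(b)] Every repair $\tilde B$ of $\hat B$ has $\|\tilde B-B^*\|_F\ge\gamma\,p^{1/2-\varepsilon}$.
\item[(c)] Every clipping $\tilde B$ of $\hat B$ has $\|\tilde B-B^*\|_F\ge\gamma\,2^r$.
\end{enumerate}
\end{prop}
\noindent The model is given in Section \ref{s:model}, and the proof in Appendices A--C.

\textit{Remark.} Take $r=\lceil15\log p\rceil$ and $p\log p\le N\le p^{3/2-2\varepsilon}$. Then the error of $\hat B$ tends to zero and $\rho(\hat B)\to1$, which is the situation for which eigenvalue shrinkage was recommended. Nevertheless, the error of every repair tends to infinity. The stationary covariance of the model lies between $I/(9\gamma)$ and $I/\gamma$, so the excess one-step forecast risk is inflated by the same factor as the squared error, up to constants. With $r=\lfloor p^{0.1}\rfloor$ and $N=\lceil p^{1.1}\rceil$, the estimate is still consistent, while the error after clipping exceeds $\exp(cp^{0.1})$.

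Stability itself is not the cause. Truncating the singular values of $\hat B$ at any level in $[1-\gamma,1)$ is a projection onto a convex set containing $B^*$. It yields a stable matrix and cannot increase the error.

\textit{Remark.} The lower limits in \eqref{eq:tune} are required by \cite[Proposition 1]{BLM}. The smallest $\mu_N$ allowed there is $4\|\X'E\|_{\max}+4\zeta\alpha/p$. Take $\zeta$ to be the least eigenvalue of $\X'\X$ and $\alpha=\max\{1,p\|L^*\|_{\max}\}$. Since $\|L^*\|_{\max}=O(\gamma p^{-0.6})$, Lemma \ref{l:dev} shows that this choice satisfies \eqref{eq:tune} with high probability when $N\le p^{3/2}$. On the other hand, our sample size $N\asymp p/\gamma$ is below the one assumed in \cite[Proposition 4]{BLM}. Our result concerns the recommended stabilization step, and does not contradict those propositions.

Next we show that the loss in part (b) is essentially the largest possible. The statement is deterministic, so it applies to any estimator.

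\begin{prop}\label{p:upper}
There is an absolute constant $C$ with the following property. Let $B^*,\hat B$ be real $p\times p$ matrices with $\|B^*\|_2\le1-\gamma$, $\gamma>0$, and put $\eta=\|\hat B-B^*\|_F^2/\gamma^2$. Then $\hat B$ has a real repair $\tilde B$ with $\rho(\tilde B)<1$ and
\[
\|\tilde B-B^*\|_F\le\min\{1+\sqrt p,\ \exp(C\eta)\}\,\|\hat B-B^*\|_F .
\]
\end{prop}
\noindent The proof is in Appendix D.

\textit{Remark.} Let $\mathcal A(p,\eta)$ be the factor by which the best repair multiplies the error, in the worst case over all $\gamma$, $B^*$ and $\hat B$ with $\|B^*\|_2\le1-\gamma$ and $0<\|\hat B-B^*\|_F^2\le\eta\gamma^2$. For $p$ and $\eta$ above an absolute constant,
\begin{equation}\label{eq:law}
\log\mathcal A(p,\eta)\asymp\min\{\eta,\log p\}.
\end{equation}
The upper bound is Proposition \ref{p:upper}. For the lower bound, apply Proposition \ref{p:lower} with $\varepsilon=1/4$ in dimension $p_0=\min\{p,\lfloor\exp(c\eta)\rfloor\}$, with $r=\lceil15\log p_0\rceil$. Pad $B^*$ and a realization of $\hat B$ with zeros. The leading block of a repair of the padded matrix is a repair of $\hat B$, so the factor is at least $cp_0^{1/4}/\sqrt{\log p_0}$. Likewise, for every $\varepsilon>0$ and large $p$, we have $p^{1/2-\varepsilon}\le\mathcal A(p,\eta)\le1+\sqrt p$ once $\eta\ge C_\varepsilon\log p$.

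Clipping also has a defect that is present in every model.

\begin{prop}\label{p:risk}
Consider any stable model \eqref{eq:var} with $\Sigma_\epsilon\succ0$ and $N\ge p\ge3$. Fix deterministic $\lambda_N>2\mu_N>0$ and $\alpha\in[0,\infty]$. Then $\|\hat B-B^*\|_F$ has finite moments of all orders, while every measurable clipping $\tilde B$ of $\hat B$ satisfies
\[
\mathbb E\|\tilde B-B^*\|_F^\nu=\infty\qquad\text{for all }\nu\ge p/(p-2).
\]
In particular, its mean squared error is infinite when $p\ge4$.
\end{prop}
\noindent The proof is in Appendix E. Unlike Proposition \ref{p:lower}, this statement is driven by events that may be very rare.

\section{Construction of the Network}\label{s:model}

The sparse network below amplifies the average of each layer of series. A weak low rank term cancels this amplification in the true model, but the nuclear penalty removes that term from the estimate. The amplifier then ties the eigenvalues of $\hat B$ together: in a repair of moderate size, the shifts of the downstream eigenvalues are nearly the values of one bounded analytic function. Such a function cannot be large at the unstable eigenvalue and small at all the others.

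For the proof of Proposition \ref{p:lower}, constants may depend on $\varepsilon$ and $\kappa$ unless called absolute. All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in $N$, $r$ and the tuning. Choose a prime $q\in[p^{0.3}/2,p^{0.3}]$ and set
\[
g=12\exp(20/\varepsilon),\qquad J=\lceil\varepsilon\log p/40\rceil,\qquad n=\lceil p^{1-\varepsilon}\rceil,\qquad b=\gamma p^{-1/2+\varepsilon/4}.
\]
The constant $K\ge8$ is fixed in Appendix B.

We use the parabola $\mathcal P=\{(a,a^2+1):a\in\mathbb F_q\}\subset\mathbb F_q^2\setminus\{0\}$, a Sidon set going back to \cite{ET}. An element of $\mathbb F_q^2$ has at most two representations as an ordered sum of two points of $\mathcal P$. A nonzero element has at most one as a difference. Let $P$ be the $q^2\times q^2$ matrix with $P_{uv}=1$ if $v-u\in\mathcal P$, and $P_{uv}=0$ otherwise. Its rows and columns sum to $q$. Characters diagonalize $P$, and quadratic Gauss sums have modulus $\sqrt q$, so
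\begin{equation}\label{eq:gauss}
\|P/q-\one\one'/q^2\|_2=q^{-1/2}.
\end{equation}

Divide the series into:
\begin{itemize}
\item \textit{layers} $V_1,\dots,V_r$ and a \textit{core} $V_0$, each a copy of $\mathbb F_q^2$;
\item $2J+1$ groups of $n$ \textit{sinks}, numbered $i=0,\dots,2J$;
\item the remaining \textit{isolated} series, at least $p/2$ in number.
\end{itemize}
Fix a \textit{hub} $h\in V_r$. Let $\mathcal T$ consist of all sinks and one core node $j_0$.

The diagonal of $S^*$ is a matrix $A$ with entries $1-4\gamma$, except that sinks in group $i$ have entry $1-4\gamma+\gamma(1+i/(2J))$. The off-diagonal entries of $S^*$, called \textit{edges}, and the nonzero blocks of $L^*$ are:
\[
\begin{array}{c|c|c}
\text{rows}\times\text{columns}&S^*-A&L^*\\\hline
V_i\times V_{i+1},\ 1\le i<r&g\gamma P/q&-g\gamma\one\one'/q^2\\
V_0\times V_0&5\gamma P/q&-5\gamma\one\one'/q^2\\
\{h\}\times\mathcal T&b\one'&0
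\end{array}
\]
Thus $L^*$ has rank $r$ and spectral norm $g\gamma$. The matrix $S^*$ has $p+rq^3+|\mathcal T|\le3p$ nonzero entries. Put $F=B^*-A$. By \eqref{eq:gauss},
\begin{equation}\label{eq:F}
\|F\|_2\le g\gamma q^{-1/2}+b|\mathcal T|^{1/2}=o(\gamma).
\end{equation}
Since $\|A\|_2=1-2\gamma$, the model is contractive with margin $\gamma$.

\section{Discussion}

A small excess of the spectral radius over one is not evidence that eigenvalue shrinkage is harmless. For contractive models, \eqref{eq:law} shows that the relevant quantity is the Frobenius error measured in units of the stability margin. When this ratio is bounded, a suitable repair preserves the error rate. When it reaches a large multiple of $\sqrt{\log p}$, all repairs can lose nearly $\sqrt p$, so in the worst case none is much better than rescaling the whole estimate. Error bounds for stabilized estimates in this regime need procedures that also move the eigenvectors.

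We have not extended Proposition \ref{p:upper} to stable matrices that are not contractions. Our statistical lower bounds use the exact zeros produced by the lasso, and they make no claim about clipped unpenalized least squares.

\appendix

\section{Deviation Bounds}

Let $\Gamma$ be the stationary covariance, $\hat\Gamma=\X'\X/N$ and $D=(I-A^2)^{-1}$. Then $\|\Gamma\|_2\le1/\gamma$, and the diagonal entries of $D$ lie in $[1/(8\gamma),1/(2\gamma)]$.

Let $I_k$ be the support of column $k$ of $S^*$. It consists of at most one translate of $-\mathcal P$ and at most two further nodes, namely $k$ and $h$. For a matrix $M$ define the seminorms
\[
|M|_k=\max\{\|Mv\|:\operatorname{supp}v\subset I_k,\ \|v\|_\infty\le1\},\qquad |M|_{jk}=\sum_{i\in I_k}|M_{ji}|\le|M|_k .
\]

\begin{lem}\label{l:pop}
The matrix $\Xi=\Gamma-D$ satisfies, uniformly in the indices,
\[
\|\Xi\|_2=o(1/\gamma),\qquad |\Xi|_k\le C/\gamma,\qquad |\Xi|_{jk}=o(1/\gamma)\ \ (j\notin I_k),
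\]
and $\|\Xi\one_{V_i}\|=o(1/\gamma)$ for $0\le i<r$.
\end{lem}

\begin{proof}
Without the hub edges, $F$ has norm $g\gamma/\sqrt q$. Also $|I_k|\le q+2$ and $|I_k\cap\mathcal T|\le1$. Hence $|F|_k+|F'|_k\le C\gamma$. By the Sidon property, a node $j\notin I_k$ is joined to $I_k$ by at most eight edges. Each has weight $o(\gamma)$, and the entries of $L^*$ are $O(\gamma/q^2)$. Therefore $|F|_{jk}+|F'|_{jk}=o(\gamma)$.

The equation $\Gamma=I+(B^*)'\Gamma B^*$ gives $\Xi=\sum_{t\ge0}A^t(H_1+H_2)A^t$, where
\[
H_1=ADF+F'DA,\qquad H_2=A\Xi F+F'\Xi A+F'\Gamma F .
\]
The matrix $A$ is diagonal and constant on each $V_i$. So for each of the four seminorms in the statement, that of $\Xi$ is at most $1/\gamma$ times that of $H_1+H_2$.

We have $\|H_1+H_2\|_2\le3\|\Gamma\|_2\|F\|_2=o(1)$, which proves the first claim. It follows that $|H_1|_k\le C$ and $|H_2|_k\le o(1)+o(\gamma)|\Xi|_k$, which proves the second. Then $|H_2|_k=o(1)$ and $|H_1|_{jk}=o(1)$ give the third. Finally, for $0\le i<r$ we have $F'\one_{V_i}=0$ and $\|F\one_{V_i}\|\le b$. Thus $\|(H_1+H_2)\one_{V_i}\|\le Cb/\gamma+o(\gamma)\|\Xi\one_{V_i}\|$, which gives the fourth.
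\end{proof}

\begin{lem}\label{l:dev}
There is an absolute constant $c_0>0$ such that, with probability tending to one:
\begin{enumerate}
\item[(i)] $|u'(\hat\Gamma-\Gamma)v|\le C\gamma^{-1}\sqrt{\log p/p}$ for all $u,v$ among the unit vectors $e_j$ and $\one_{V_i}/q$;
\item[(ii)] $\|\X\|_2\le6\sqrt p/\gamma$ and $\|\X'E\|_2\ge c_0p/\gamma$;
\item[(iii)] $c_0\sqrt{N/\gamma}\le\|\X'E\|_{\max}\le4\sqrt{N\log p/\gamma}$.
\end{enumerate}
\end{lem}

\begin{proof}
For a unit vector $u$, the Gaussian vector $\X u$ has a covariance matrix with trace at most $N/\gamma$ and spectral norm at most $(\sum_t\|B^*\|_2^t)^2\le\gamma^{-2}$. The weighted chi-square inequality \cite[Lemma 1]{LM} gives
\[
\mathbb P\Big(\big|\|\X u\|^2-Nu'\Gamma u\big|>2\sqrt{xN/\gamma^3}+2x/\gamma^2\Big)\le2\exp(-x).
\]
Take $x=10\log p$ and recall that $N\gamma=p/K$. Polarization and a union bound give (i). By Gaussian concentration, $\|\X u\|\le\sqrt{N/\gamma}+2\sqrt p/\gamma\le3\sqrt p/\gamma$ except with probability $\exp(-2p)$. A $1/2$-net of size $5^p$ gives the bound on $\|\X\|_2$.

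Let $U$ be a set of $\lfloor p/2\rfloor$ isolated series. They are independent AR(1) processes with coefficient $a=1-4\gamma$, and the columns $\X_U$ are independent of $E_{U^c}$. The entries of $\X_U'\one/\sqrt N$ are independent centered Gaussians with variance
\[
\frac1{N(1-a^2)}\sum_{s,t=1}^Na^{|s-t|}\ge\frac1{64\gamma^2}
\]
for large $p$. Thus $\|\X_U\|_2\ge\sqrt p/(16\gamma)$ with probability tending to one. Condition on $\X_U$ and let $u$ be its top right singular vector. Then $u'\X_U'E_{U^c}$ has at least $p/2$ independent $N(0,\|\X_U\|_2^2)$ entries, which completes (ii). The same argument for one column of $\X_U$, whose squared norm is at least $N/(9\gamma)$ by (i), gives the lower bound in (iii).

By (i), all columns satisfy $\|\X e_j\|^2\le2N/\gamma$. The exponential martingale inequality gives
\[
\mathbb P\big(|(\X'E)_{jk}|>x,\ \|\X e_j\|^2\le2N/\gamma\big)\le2\exp(-x^2\gamma/(4N)).
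\]
A union bound completes (iii).
\end{proof}

Appendices B and C are deterministic on the event of Lemma \ref{l:dev}. This event does not depend on the tuning.

\section{Estimation Error Bounds}

We use the primal-dual witness method \cite{Wainwright} in the following form.

\begin{lem}\label{l:kkt}
Let $S$ minimize the objective of \eqref{eq:est} subject to $L=0$ and $\operatorname{supp}S\subset\mathcal S$, and put $W=\X'(\Y-\X S)$. Suppose that $\|W\|_2<\lambda_N$, that $|W_{jk}|<\mu_N$ off $\mathcal S$, and that $M\mapsto\X M$ is injective on matrices supported in $\mathcal S$. Then $(0,S)$ is the unique solution of \eqref{eq:est}, for every $\alpha$.
\end{lem}

\begin{proof}
The matrix $W$ is a subgradient of $\mu_N\|\cdot\|_1$ at $S$. So the objective at $(L,S_1)$ exceeds that at $(0,S)$ by at least
\[
\tfrac12\|\X(L+S_1-S)\|_F^2+(\lambda_N-\|W\|_2)\|L\|_*+\sum_{(j,k)\notin\mathcal S}(\mu_N-|W_{jk}|)\,|(S_1)_{jk}|.\qedhere
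\]
\end{proof}

\begin{lem}\label{l:est}
Under \eqref{eq:tune} the solution is unique, $\hat L=0$, $\operatorname{supp}\hat S\subset\operatorname{supp}S^*$, and
\[
\|\hat S-S^*\|_{\max}\le\vartheta\gamma,\qquad\text{where }\vartheta=C\sqrt{\log p/p}.
\]
\end{lem}

\begin{proof}
Since $q^{3/2}\sqrt{\log p/p}\to0$, Lemmas \ref{l:pop} and \ref{l:dev}(i) give
\begin{equation}\label{eq:gram}
\hat\Gamma_{I_kI_k}\succeq\frac I{9\gamma},\qquad
\|(\hat\Gamma-D)_{I_kI_k}v\|\le\frac C\gamma\|v\|_\infty,\qquad
|\hat\Gamma|_{jk}=o(1/\gamma)\ \ (j\notin I_k).
\end{equation}
They also give $\|\hat\Gamma\one_{V_i}\|_\infty\le2/\gamma$ for $0\le i<r$, so $\|\hat\Gamma L^*\|_{\max}\le2g/q^2=O(p^{-0.6})$. Put $m=\mu_N/N$. By \eqref{eq:tune} and Lemma \ref{l:dev}(iii), $cp^{-1/2}\le m\le C\sqrt{\log p/p}$. Hence
\[
G:=\X'E/N+\hat\Gamma L^*\quad\text{satisfies}\quad\|G\|_{\max}\le m/2 .
\]

Take $S$ and $W$ as in Lemma \ref{l:kkt}, with $\mathcal S=\operatorname{supp}S^*$. Then $W/N=G-\hat\Gamma(S-S^*)$. Let $\delta$ be column $k$ of $S-S^*$, restricted to $I_k$. Restricted optimality gives $|W_{jk}|\le\mu_N$ for $j\in I_k$, so $u=\hat\Gamma_{I_kI_k}\delta$ has $\|u\|_\infty\le2m$. With all matrices restricted to $I_k\times I_k$,
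\[
\delta=D^{-1}u-\hat\Gamma^{-1}(\hat\Gamma-D)D^{-1}u .
\]
By \eqref{eq:gram}, $\|\delta\|_\infty\le C\gamma m\le\vartheta\gamma$. For $j\notin I_k$ it follows that $|W_{jk}|/N\le m/2+o(m)<m$.

It remains to bound the spectral norm of $W=\X'E+\X'\X L^*-\X'\X(S-S^*)$. Apart from the hub edges, $\mathcal S$ has at most $q+1$ entries in each row and column. Therefore
\[
\|S-S^*\|_2\le\vartheta\gamma(q+1+|\mathcal T|^{1/2})=o(\gamma),
\]
and the last term of $W$ has norm $o(p/\gamma)$. The column space of $L^*$ has the orthonormal basis $\one_{V_i}/q$, $0\le i<r$. Since $r\sqrt{\log p/p}\to0$, Lemma \ref{l:dev}(i) gives $\|\X L^*\|_2\le g\gamma\sqrt{2N/\gamma}$. Thus
\[
\|\X'\X L^*\|_2\le\frac{9g}{\sqrt K}\cdot\frac p\gamma .
\]
Choose $K=\max\{8,(9g/c_0)^2\}$. By Lemma \ref{l:dev}(ii), $\|W\|_2\le(2+o(1))\|\X'E\|_2<\lambda_N$, and Lemma \ref{l:kkt} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}(a)]
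By Lemma \ref{l:est}, $\|\hat B-B^*\|_F\le g\gamma\sqrt r+\vartheta\gamma\sqrt{3p}\le C\gamma\sqrt r$. Write
\[
\hat B=(1-4\gamma)I+\gamma M .
\]
The matrix $M$ is block triangular, and its only diagonal block of size above one is the core. The diagonal entries at sinks of group $i$ are within $\vartheta$ of $1+i/(2J)$. All other diagonal entries are at most $\vartheta$ in modulus.

By \eqref{eq:gauss}, the core block differs from the symmetric matrix $5\one\one'/q^2$ by at most $5q^{-1/2}+(q+1)\vartheta=o(1)$ in spectral norm. By the Bauer--Fike theorem and continuity of eigenvalues, it has one simple eigenvalue $z_*=5+o(1)$, necessarily real, and its other eigenvalues are $o(1)$. This proves (a).
\end{proof}

\section{Lower Bounds for Repaired Estimates}

\begin{proof}[Proof of Proposition \ref{p:lower}(b) and (c)]
\textit{Step 1: the resolvent of the layers.} Let $T$ be the restriction of $M$ to $V_1\cup\dots\cup V_r$. Put $R(z)=(zI-T)^{-1}e_h$ on the annulus $2/g\le|z|\le g/2$.

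For $u\in V_{r-m}$, the entry $R(z)_u$ is a sum over the $(P^m)_{uh}$ paths from $u$ to $h$. Each path contributes the product of its $m$ edge weights, divided by the product of $z-T_{vv}$ over its $m+1$ nodes. Since $rq\vartheta\to0$, each contribution is $(g/q)^mz^{-m-1}(1+\theta)$ with $|\theta|\le1/2$.

The vector $(P/q)^me_h$ is nonnegative and sums to one. By \eqref{eq:gauss}, its norm is at most $q^{-1}+q^{-m/2}$. For the unit vector $x=\one_{V_1}/q$ we obtain
\begin{equation}\label{eq:res}
|x'R(z)|\ge\frac{g^{r-1}}{2q|z|^r},\qquad
\frac{\|R(z)\|}{|x'R(z)|}\le3\sum_{m=0}^{r-1}2^{-(r-1-m)}(1+q^{1-m/2})\le13 .
\end{equation}
The last inequality uses $2^r\ge p^{10}$.

\textit{Step 2: eigenvectors.} Consider the following pairs $(z,t)$. For a sink $j$, take $z=M_{jj}$ and $t=e_j$. For the core, take $z=z_*$ and let $t$ be the corresponding unit eigenvector of the core block. In each case $z\in[1/2,6]$, and
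\[
w=t+\beta R(z),\qquad\beta=\sum_jM_{hj}t_j,
\]
satisfies $Mw=zw$. Here vectors are extended by zeros.

We claim that $\beta\ge p^{-3}$. The hub edges of $M$ have weight at least $p^{-1/2}$, which settles the case of sinks. For the core, \eqref{eq:gauss} shows that all entries of $P^5$ are at least $q^3-q^{5/2}>0$. The core block plus the identity is thus nonnegative and irreducible, and we may take $t>0$ by the Perron--Frobenius theorem. Along each edge $u\to v$, the eigenvalue equation gives $8t_u\ge(4/q)t_v$. Any node is reached from $j_0$ in five steps, and $\max_vt_v\ge1/q$. Hence $t_{j_0}\ge(2q)^{-5}/q$, and the claim follows.

Since $g\ge24$, the first bound in \eqref{eq:res} now gives
\begin{equation}\label{eq:big}
|x'w|=\beta|x'R(z)|\ge p^{-4}4^r\ge p\,2^r .
\end{equation}

\textit{Step 3: the eigenvalue shifts follow an analytic function.} Let $\tilde B$ be a repair. Put $Z=(\tilde B-\hat B)/\gamma$ and $\Lambda=\|Z\|_F$. Each $w$ above satisfies $Zw=\sigma w$ for some $\sigma\in\mathbb C$. Define
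\[
\varphi(z)=\frac{x'ZR(z)}{x'R(z)} .
\]
By \eqref{eq:res}, $\varphi$ is analytic and bounded by $13\Lambda$ on the annulus. Moreover,
\[
\sigma=\frac{x'Zw}{x'w}=\varphi(z)+\frac{x'Zt}{x'w},
\]
and the last term is at most $\Lambda/p$ in modulus by \eqref{eq:big}.

Cauchy's estimates bound the $k$th Laurent coefficient of $\varphi$ by $13\Lambda(2/g)^{|k|}$. Let $\varphi_J$ be the part of the Laurent series with $|k|\le J$. On $[1/2,6]$,
\[
|\varphi-\varphi_J|\le26\Lambda\sum_{k>J}(12/g)^k\le26\Lambda(12/g)^J\le26\Lambda/\sqrt p .
\]
Consequently, for every pair of Step 2,
\begin{equation}\label{eq:shift}
|\sigma-\varphi_J(z)|\le27\Lambda/\sqrt p .
\end{equation}

\textit{Step 4: interpolation.} The eigenvectors belonging to the sinks are linearly independent. By Schur's inequality, their shifts satisfy $\sum|\sigma|^2\le\Lambda^2$. Each group $i$ therefore contains a sink with $|\sigma|\le\Lambda/\sqrt n$. Call its diagonal entry $z_i$. By \eqref{eq:shift}, $|\varphi_J(z_i)|\le28\Lambda/\sqrt n$.

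Since $J\vartheta\to0$, we have $|z_i-z_k|\ge|i-k|/(4J)$, and also $0<z_i<z_*\le z_i+5$. Apply Lagrange interpolation at $z_0,\dots,z_{2J}$ to the polynomial $z^J\varphi_J(z)$, whose degree is at most $2J$:
\[
|\varphi_J(z_*)|\le\frac{28\Lambda}{\sqrt n}\sum_{i=0}^{2J}\frac{(20J)^{2J}}{i!\,(2J-i)!}
=\frac{28\Lambda}{\sqrt n}\cdot\frac{(40J)^{2J}}{(2J)!}\le\frac{28\Lambda}{\sqrt n}\,3000^J .
\]
The repair moves the eigenvalue $1+(1+o(1))\gamma$ into the closed unit disc, so the core shift $\sigma_*$ has $|\sigma_*|\ge1/2$. By \eqref{eq:shift},
\[
\tfrac12\le55\cdot3000^J\Lambda/\sqrt n .
\]
As $3000^J\le3000\,p^{\varepsilon/4}$, we conclude that $\Lambda\ge cp^{1/2-3\varepsilon/4}$. Together with $\|\hat B-B^*\|_F\le C\gamma p^{0.05}$, this proves (b).

\textit{Step 5: clipping.} No edge leaves the core, so the left eigenvector $v$ of $M$ for $z_*$ is supported on the core. Let $w$ and $t$ be the core vectors of Step 2. For a clipping, $Z=\sigma_*wv'/(v'w)$. Since $|v'w|=|v't|\le\|v\|$, \eqref{eq:big} gives $\Lambda\ge\|w\|/2\ge p\,2^{r-1}$. Together with (a), this proves (c).
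\end{proof}

\section{Upper Bound for the Best Repair}

We use two classical results. Write $\det_2(I-H)=\det(I-H)\exp(\tr H)$. Carleman's inequalities \cite[Section XI.6]{DS} state that
\[
|{\det}_2(I-H)|\le\exp(\tfrac12\|H\|_F^2),\qquad
|{\det}_2(I-H)|\,\|(I-H)^{-1}\|_2\le\exp(\tfrac12+\tfrac12\|H\|_F^2),
\]
the latter when $I-H$ is invertible. Cartwright's theorem \cite{Cartwright} states the following. If $u$ is harmonic in the unit disc, $u(0)=0$ and $u(w)\le a(1-|w|)^{-2}$, then $u(w)\ge-Ca(1-|w|)^{-2}$. In this appendix, constants are absolute.

\begin{proof}[Proof of Proposition \ref{p:upper}]
Put $\Delta=\hat B-B^*$. If $\rho(\hat B)<1$, take $\tilde B=\hat B$. Otherwise $\eta\ge1$, and $\tau=1-(1-\gamma)/\rho(\hat B)$ satisfies $0<\tau\le\min\{1,\|\Delta\|_2\}$. The repair $(1-\tau)\hat B$ has spectral radius $1-\gamma$. Its error is
\[
\|(1-\tau)\Delta-\tau B^*\|_F\le(1+\sqrt p)\|\Delta\|_F .
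\]

For the exponential bound, we rescale only the spectrum outside a well-chosen circle. Take a Schur basis $u_i$ of $\hat B$, with eigenvalues $\lambda_i=u_i^\dagger\hat Bu_i$. As in \cite{Hansmann}, note that $|\lambda_i|\le1-\gamma+|u_i^\dagger\Delta u_i|$. Put $\varrho_0=1-\gamma/2$ and $t_i=(|\lambda_i|-\varrho_0)_+$. Then
\begin{equation}\label{eq:count}
\#\{i:t_i>0\}\le4\eta,\qquad\sum t_i^2\le\eta\gamma^2,\qquad\sum t_i\le2\eta\gamma .
\end{equation}
Let $B_0=\hat B-\sum_{t_i>0}t_i(\lambda_i/|\lambda_i|)u_iu_i^\dagger$. Then $\rho(B_0)\le\varrho_0$ and $\|B_0-B^*\|_F\le2\gamma\sqrt\eta$.

For $|z|>\varrho_0$ let $Q(z)=(zI-B^*)^{-1}$, so that $\|Q(z)\|_2\le(|z|-1+\gamma)^{-1}$. For any matrix $B$ put
\[
d_B(z)={\det}_2\big(I-Q(z)(B-B^*)\big)=\frac{\det(zI-B)}{\det(zI-B^*)}\exp\tr\big(Q(z)(B-B^*)\big).
\]
The function $w\mapsto\log|d_{B_0}(\varrho_0/w)|$ is harmonic in the unit disc and vanishes at $0$. By Carleman's first inequality it is at most $8\eta\gamma^2(1-|w|)^{-2}$. Cartwright's theorem gives $\log|d_{B_0}(z)|\ge-C\eta$ for $1-\gamma/4<|z|<1$. On this annulus, comparing the two determinants gives
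\[
\log|d_{\hat B}(z)|\ge-C\eta-\frac2\gamma\sum_it_i-\sum_{t_i>0}\log\Big(1+\frac{t_i}{\big||z|-|\lambda_i|\big|}\Big).
\]
Use $\log(1+y)\le\sqrt y$ and average over $|z|\in(1-\gamma/4,1)$. By \eqref{eq:count}, the mean of the last sum is at most $6\sum\sqrt{t_i/\gamma}\le17\eta$. So there is a radius $\varrho$ in this interval with $|d_{\hat B}|\ge\exp(-C\eta)$ on the whole circle $|z|=\varrho$. On that circle $\|Q\Delta\|_F^2\le4\eta$, and Carleman's second inequality gives $\|(I-Q\Delta)^{-1}\|_2\le\exp(C\eta)$.

The spectral projector of $\hat B$ for the eigenvalues outside the circle is
\[
\Pi=-\frac1{2\pi i}\oint_{|z|=\varrho}\big[(zI-\hat B)^{-1}-Q\big]dz=-\frac1{2\pi i}\oint_{|z|=\varrho}Q\Delta(I-Q\Delta)^{-1}Q\,dz .
\]
It is real and has rank at most $4\eta$. For a unit vector $y$, Parseval's identity bounds the means of $\|Qy\|^2$ and $\|Q^\dagger y\|^2$ over the circle by $(\varrho^2-(1-\gamma)^2)^{-1}\le2/\gamma$. The Cauchy--Schwarz inequality then gives $\|\Pi\|_2\le2\sqrt\eta\exp(C\eta)$.

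Now $\tilde B=\hat B(I-\tau\Pi)$ is a real repair with $\rho(\tilde B)<1$. Since $\|\hat B\|_2\le1+\sqrt\eta$,
\[
\|\tilde B-\hat B\|_F\le\|\Delta\|_2\,(1+\sqrt\eta)\,4\eta\exp(C\eta).
\]
As $\eta\ge1$, the claim follows after enlarging $C$.
\end{proof}

\section{Risk of Clipping}

\begin{proof}[Proof of Proposition \ref{p:risk}]
Comparison with $(0,0)$ gives $\lambda_N\|\hat L\|_*+\mu_N\|\hat S\|_1\le\frac12\|\Y\|_F^2$. So $\hat B$ has finite moments of all orders.

Let $S_0$ have ones on the diagonal and the superdiagonal, and zeros elsewhere. Let $\mathcal S$ be its support. A sample is parametrized linearly by $X^0$ and the residual matrix $\Y-\X S_0$. Consider the map $\Psi=\X'(\Y-\X S_0)$ from samples to $\mathbb R^{p\times p}$.

At $X^0=e_1$ with zero residuals, the rows of $\X$ are the transposes of $(S_0')^te_1$, $0\le t<N$, so $\X$ has rank $p$. At this sample $\Psi=0$, and its derivative in the residuals is onto. Hence $\Psi$ takes every sufficiently small value at a nearby sample where both rank conditions persist. Since $\Psi$ is homogeneous of degree two, there is a sample at which $\Psi=\mu_NS_0$, the derivative of $\Psi$ is onto, and $\X$ has rank $p$.

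Near this sample, let $S$ be the matrix supported on $\mathcal S$ for which $\X'(\Y-\X S)$ equals $\mu_N$ at all entries of $\mathcal S$. It is a smooth function of the sample. At the chosen sample it equals $S_0$ and is a submersion onto $\mathbb R^{\mathcal S}$. As $\|\mu_NS_0\|_2\le2\mu_N<\lambda_N$, Lemma \ref{l:kkt} shows that $\hat B=S$ in a neighborhood. The sample has a positive continuous density. Therefore the law of $\hat B$ dominates a positive multiple of Lebesgue measure on a neighborhood of $S_0$ in $\mathbb R^{\mathcal S}$.

For small $\delta>0$, consider the event that $\hat B$ lies in this neighborhood, its superdiagonal entries are at least $1/2$, and
\[
\hat B_{11}\in(1+\delta,1+2\delta),\qquad\hat B_{jj}\in(1-\delta,1)\quad(j\ge2).
\]
It has probability at least $c\delta^p$, with $c$ independent of $\delta$. On it, the spectral projector for $\hat B_{11}$ has $(1,p)$ entry
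\[
\prod_{j=2}^p\frac{\hat B_{j-1,j}}{\hat B_{11}-\hat B_{jj}}\ge(6\delta)^{-(p-1)} .
\]
A clipping adds to $\hat B$ this projector times a scalar of modulus at least $\delta$. So $\|\tilde B-B^*\|_F\ge c\delta^{-(p-2)}$ for small $\delta$. The events for $\delta=2^{-k}$ are disjoint, and $\sum_k2^{-k(p-\nu(p-2))}$ diverges when $\nu\ge p/(p-2)$.
\end{proof}

\end{document}
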